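# The Complexity of Stopping Heuristic Search for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search solves a Stochastic Shortest Path problem (SSP) by expanding some states and trusting an admissible heuristic at the fringe. Schmalz and Trevizan observed that, when the heuristic is not monotonic, their algorithm CG-iLAO\* can return an optimal policy while a constraint of the SSP's linear program is still violated. We ask when a search is entitled to stop: when do its expansions, together with admissibility, prove that a policy is optimal? We give an exact answer, which extends pathmax from paths to flows.

The resulting test is polynomial for monotonic heuristics, deterministic actions and trees. In general it is coNP-complete, even with no cycles, two fringe states, and a single constraint violated by an arbitrarily small amount. With $k$ fringe states and input length $N$, the best provable lower bound can be approximated within $1+\epsilon$ in time $(N/\epsilon)^{O(k)}$. Under the Exponential Time Hypothesis the exponent must grow linearly in $k$. For unrestricted $k$, every constant-factor approximation is NP-hard. Deciding whether an inactive action can still turn out to be optimal is NP-complete, even with one fringe state and the zero heuristic.

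## 1 Introduction

In a Stochastic Shortest Path problem, an agent pays for actions with random outcomes and tries to reach a goal at the least expected cost (Bertsekas and Tsitsiklis, 1991). The state space is usually too large to enumerate. Algorithms such as iLAO\* (Hansen and Zilberstein, 2001) therefore expand only part of it. At the unexpanded *fringe* they use an admissible heuristic $h$, which is a lower bound on the optimal cost-to-go.

Schmalz and Trevizan (2026) treat this search as solving a linear program (LP) with one constraint $V(s)\le Q(s,a)$ per action. Their algorithm CG-iLAO\* omits inactive actions and adds them when their constraints become violated. Constraint generation ordinarily ends when no violation remains. However, their Section 4.1 exhibits a run that ends with a violation and an optimal policy. One state has a heuristic value larger than its successors can justify, and admissibility makes this value a valid bound anyway.

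A violated constraint can therefore carry information about the unexplored states. We ask how much it carries, and whether a search can extract all of it.

Consider a search that has expanded $s_0$ and $z$, with fringe states $f_1$ and $f_2$:

| State | Action | Cost | Outcome |
|---|---|---|---|
| $s_0$ | quit | 10 | the goal |
| $s_0$ | $a$ | 1 | $f_1$ or $f_2$, with probabilities $1/2,\ 1/2$ |
| $s_0$ | $a'$ | 1 | $z$ |
| $z$ | $a''$ | 1 | $f_1$ or $f_2$, with probabilities $2/3,\ 1/3$ |

Let $h(z)=13$, with $h=0$ elsewhere. Bellman backups give $a$ the value 1, so they call for more search, possibly through a very large region. But the unknown costs-to-go $x_1,x_2$ of the fringe states satisfy $\frac23x_1+\frac13x_2\ge12$. Hence $\frac12x_1+\frac12x_2\ge9$, action $a$ costs at least 10, and quitting is already known to be optimal.

In deterministic search, such deductions are made by *pathmax*, which raises the heuristic values of individual states (Mérő, 1984). Here neither $x_1$ nor $x_2$ can be bounded away from zero. The information concerns the two states jointly.

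We characterise all such deductions, and show that making all of them is intractable as soon as a violation can reach two fringe states. Our model is the usual black-box one: the search learns about the problem only through expansions and heuristic values. The results are worst-case, and we report no experiments.

The paper proceeds as follows:

- Section 2 fixes notation.
- Section 3 gives an exact formula for the best lower bound that a search can prove.
- Section 4 gives cases in which this bound is easy to compute.
- Section 5 proves hardness of the stopping test and of exact action elimination.
- Section 6 gives upper and lower bounds for approximation.
- Section 7 shows that, unless P = NP, limiting a deterministic search to polynomial time per expansion can cost superpolynomially many expansions.
- Sections 8–10 contain related work, the conclusion and future work.

## 2 Background

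An SSP has finitely many states, an initial state $s_0$, goals $G$, finite action sets $A(s)$, transition probabilities $P(s'|s,a)$ and costs $C(s,a)>0$. A policy is *proper* from a state if it reaches a goal from there with probability 1. We assume that some policy is proper from every state. A policy is *optimal* if it minimises the expected cost from $s_0$.

Value functions are zero on goals. We write
$$Q_V(s,a)=C(s,a)+\sum_{s'}P(s'|s,a)V(s').$$
The Bellman equations $V(s)=\min_aQ_V(s,a)$ have a unique solution $V^*$. It is the pointwise minimum of the expected costs of the deterministic policies that are proper from every state (Bertsekas and Tsitsiklis, 1991). The same holds when terminal states carry non-negative terminal costs.

A heuristic $h\ge0$ is *admissible* if $h\le V^*$. It *violates* the constraint $(s,a)$ if $h(s)>Q_h(s,a)$, and it is *monotonic* if it violates none. Violations arise, for example, when an expensive heuristic is evaluated at some states and a cheap one at the others.

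A *search* starts with $s_0$ and may expand any non-goal state it has seen. Expanding $s$ reveals its actions, their costs and outcome distributions, which successors are goals, and their heuristic values. A search is *correct* if it returns an optimal policy for every SSP and admissible heuristic. In complexity statements, input numbers are rationals written in binary.

## 3 What a Search Can Prove

CG-iLAO\* evaluates every action of a state when expanding it, although it stores only some of them in its partial SSP. We give the search credit for everything it has seen.

**Definition 1 (View).** A view consists of the expanded states $I$, including $s_0$, all their actions, the set $F$ of their unexpanded non-goal successors, and $h$ on $I\cup F$. All these states are reachable from $s_0$ through $I$. The members of $F$ are the *fringe states*.

**Definition 2 (Completion and Provable Bound).** A completion of a view is an SSP that agrees with it and satisfies $h\le V^*$ on $I\cup F$. The view's *provable bound* is
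$$L=\inf\{V^*(s_0):\ V^*\text{ is the optimal value function of a completion}\}.$$

We consider only views that have a completion.

Suppose a policy reaches a goal from $s_0$ with probability 1 and never visits $F$. It has the same cost in every completion, so it is optimal in all of them exactly when this cost is at most $L$. A search cannot distinguish the completions. Thus this is precisely the condition under which a correct search may return the policy.

**Definition 3 (Stopping Problem).** Given a view and such a policy, decide whether its cost is at most $L$.

To describe $L$, let $V_x$ be the optimal value function of the view with terminal costs $x\in\mathbb R_{\ge0}^F$. A *view policy* is a deterministic policy on $I$ that reaches $F\cup G$ with probability 1 from every state. For a view policy $\sigma$ started at $s$, let $c_\sigma(s)$ be its expected cost until then. Let $\mu_\sigma(s)\in\mathbb R^F$ list the probabilities of ending at each fringe state. For $s\in F$, these are zero and the unit vector at $s$. Then
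$$V_x(s)=\min_\sigma\big[c_\sigma(s)+\mu_\sigma(s)\cdot x\big].\tag{1}$$
In particular, $V_x$ is continuous and non-decreasing in $x$. Define
$$X=\{x\ge0:\ V_x\ge h\},$$
$$\mathcal M=\{V\in\mathbb R^{I\cup F}:\ V\ge h,\ \ V(s)\le Q_V(s,a)\ \ \forall s\in I,\ a\in A(s)\}.$$
The set $X$ is closed upwards. The polyhedron $\mathcal M$ has the usual LP constraints, with $h$ as a lower bound on every variable.

**Lemma 1.**

1. Every completion has $V^*=V_x$ on $I\cup F$ for some $x\in X$. Every strictly positive $x\in X$ arises in this way.
2. $L=\inf_{x\in X}V_x(s_0)$.
3. $X$ is the projection of $\mathcal M$ onto the coordinates in $F$.

*Proof.* A completion's $V^*$ solves the view's Bellman equations with $x=V^*|_F$, so it equals $V_x$. Conversely, given a positive $x\in X$, give each $f\in F$ one action to a goal, with cost $x_f$. This proves the first claim. The second follows because each point of $X$ is a limit of positive points of $X$.

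If $x\in X$, then $V_x\in\mathcal M$. Conversely, let $V\in\mathcal M$ and $x=V|_F$. Iterating the constraints along any view policy $\sigma$ gives $V(s)\le c_\sigma(s)+\mu_\sigma(s)\cdot x$. Hence $V_x\ge V\ge h$. ∎

**Theorem 1 (Flow Pathmax).** We have $L=\min_\sigma[c_\sigma(s_0)+\Lambda_\sigma]$, where
$$\Lambda_\sigma=\min_{V\in\mathcal M}\ \mu_\sigma(s_0)\cdot V|_F.\tag{2}$$
Moreover,
$$\Lambda_\sigma=\max\Big\{\sum_{s,\tau}\lambda_{s,\tau}\big(h(s)-c_\tau(s)\big):\ \lambda\ge0,\ \ \sum_{s,\tau}\lambda_{s,\tau}\,\mu_\tau(s)\le\mu_\sigma(s_0)\Big\},\tag{3}$$
where $s$ ranges over $I\cup F$ and $\tau$ over view policies. The stopping problem is in coNP.

*Proof.* Substitute (1) into Lemma 1(2), exchange the two minimisations, and apply Lemma 1(3). The LP (2) is feasible and bounded below by zero, so its minimum is attained.

By (1), the set $X$ is also described by $x\ge0$ and the finitely many inequalities $\mu_\tau(s)\cdot x\ge h(s)-c_\tau(s)$. The dual of minimising $\mu_\sigma(s_0)\cdot x$ over this description is (3).

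Finally, $L$ is below a given cost exactly when some $\sigma$ has $c_\sigma(s_0)+\Lambda_\sigma$ below it. A guessed $\sigma$ can be checked in polynomial time using (2). ∎

Formula (3) has a direct reading. We may start flow at any states and route it by any policies, provided that it arrives at each fringe state with no more mass than $\sigma$ does. Each unit earns the heuristic value at its source, less its travel cost. The introductory example sends $3/4$ of a unit from $z$. With deterministic actions, an optimal flow is a single path, and we recover forward pathmax.

## 4 Tractable Cases

### 4.1 Restrictions on the View

Call a fringe state *affected* if it is reachable in the view from a state at which $h$ violates a constraint.

**Lemma 2.** If $x\in X$, then lowering $x$ to $h$ at all unaffected fringe states gives another point of $X$.

*Proof.* Let $R$ contain the states with violations and everything reachable from them. Put $V=V_x$ on $R$ and $V=h$ elsewhere. Constraints at states of $R$ involve only $R$ and goals, so they hold. At other expanded states, $V(s)=h(s)\le Q_h(s,a)\le Q_V(s,a)$. Thus $V\in\mathcal M$. ∎

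For an acyclic view, define the *backward bound* by $B=h$ on $F$ and
$$B(s)=\max\Big\{h(s),\ \min_aQ_B(s,a)\Big\}\quad\text{for }s\in I.$$
This justifies each value either by the heuristic or by a backup, which is the kind of reasoning behind CG-iLAO\*'s early stop. Induction gives $B\le V_x$ for all $x\in X$. In the introductory example, $B(s_0)=1$ and $L=10$.

**Theorem 2.** The bound $L$ is computable in polynomial time in each of these cases:

1. At most one fringe state is affected. This includes monotonic heuristics.
2. Each action has at most one successor apart from goals and the state where it is applied. This includes deterministic views.
3. The view is a tree: $s_0$ has no predecessor, and each other non-goal state is a successor of exactly one state-action pair. Here $L=B(s_0)$.

*Proof.* If $X$ has a least element $\underline x$, we find it by minimising $\sum_{f\in F}V(f)$ over $\mathcal M$. Then $L=V_{\underline x}(s_0)$, which takes one more LP. In case 1, a least element exists by Lemma 2.

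In case 2, each action constraint has the form $\alpha V(s)\le C+\beta V(s')$ with $\alpha,\beta\ge0$. Such constraints are preserved by pointwise minima. A minimiser of $\sum_sV(s)$ is therefore the least element of $\mathcal M$, and it projects to the least element of $X$.

In case 3, we construct for each $s$ terminal costs in its subtree such that $V_x\ge h$ throughout the subtree and $V_x(s)=B(s)$. At a fringe state, use $h$. At an expanded state, combine the assignments of its disjoint child subtrees into $x^0$. This gives $V_{x^0}(s)=\min_aQ_B(s,a)$. If that is at least $h(s)$, we are done. Otherwise take $x^1\in X$ and move linearly from $x^0$ to $\max(x^0,x^1)$. Values only rise along the way, and by continuity the value at $s$ passes through $h(s)=B(s)$. ∎

### 4.2 An LP Backup

On acyclic views, one rule covers all three cases and also solves the introductory example. Start with $W=h$. For each fringe state, set $W(f)\gets\min_{V\in\mathcal M}V(f)$. Then process $I$ with successors first, setting
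$$W(s)\gets\min_{a\in A(s)}\ \min\{Q_V(s,a):\ V\in\mathcal M,\ V\ge W\}.$$
This solves one LP per fringe state and one per action.

**Theorem 3.** On an acyclic view, $B(s_0)\le W(s_0)\le L$. In each case of Theorem 2, $W(s_0)=L$.

*Proof.* For $x\in X$, induction shows that $V_x$ is feasible for every LP solved and that $W\le V_x$ throughout. This gives $W(s_0)\le L$.

Every feasible $V$ has both $Q_V(s,a)\ge V(s)\ge h(s)$ and $Q_V(s,a)\ge Q_W(s,a)$. Induction then gives $W\ge B$, which settles trees. If $X$ has a least element $\underline x$, then $W|_F=\underline x$, and the same induction gives $W\ge V_{\underline x}$. ∎

### 4.3 Heuristics from the Determinisation

Sometimes more than admissibility is known. LM-cut (Helmert and Domshlak, 2009), one of the heuristics used by Schmalz and Trevizan, is computed on the all-outcomes determinisation. It therefore satisfies $h\le d^*$, where $d^*(s)$ is the cheapest cost to a goal when outcomes may be chosen freely.

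Let $\operatorname{dist}(s,f)$ be the corresponding distance inside the view, and put
$$\hat h(f)=\max_{s\in I\cup F}\,[h(s)-\operatorname{dist}(s,f)].$$

**Theorem 4.** If some completion satisfies $h\le d^*$, then the infimum of $V^*(s_0)$ over such completions is $V_{\hat h}(s_0)$.

*Proof.* Each such completion has $V^*(f)\ge d^*(f)\ge d^*(s)-\operatorname{dist}(s,f)$ for all $s$. Hence $V^*(f)\ge\hat h(f)$.

Conversely, give each $f$ one action to a goal with cost $\hat h(f)+\xi$, where $\xi>0$. A path from $s$ to a goal through $f$ costs at least $h(s)$, by the definition of $\hat h$. A path that avoids $F$ exists in every completion, so it also costs at least $h(s)$. Thus $h\le d^*$. Let $\xi\to0$. ∎

For these heuristics, ordinary forward pathmax along every outcome extracts all the information in the promise $h\le d^*$.

## 5 Hardness of Exact Tests

We now show that one affected fringe state is the limit of exact tractability, unless P = NP. The construction stores a truth assignment in the difference of two terminal costs. A chain of states decodes it, and two further states test it.

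### 5.1 Encoding a Formula

Let $\varphi$ be a 3-CNF formula with $n$ variables and at least one clause. Each clause is non-empty and uses distinct variables. Split the variables into $b$ blocks of length $\ell$, adding unused variables if needed so that $n=b\ell$.

The $i$-th variable of each block has three states $u_i,v_i,w_i$. We omit the block index.

- The states $u_1,v_1$ are fringe states.
- For $i\ge2$, state $u_i$ has one action of cost 1. It leads to $u_{i-1}$ or $v_{i-1}$ with equal probability.
- For $i\ge2$, state $v_i$ has two deterministic actions of cost $1+3\cdot8^{-i}$, to $u_{i-1}$ and to $v_{i-1}$.
- State $w_i$ has two deterministic actions of cost 1, to $u_i$ and to $v_i$.

We add two states shared by all blocks.

- State $r$ has one action of cost 1, which leads uniformly to the $n$ states of type $w$.
- State $z$ has an action of cost $1+|K|/n$ for each clause $K$. It picks a variable uniformly. It leads to that variable's $u$ if the variable occurs positively in $K$, to its $v$ if it occurs negatively, and to its $w$ otherwise.

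This gadget is acyclic, has polynomial encoding length, and has $2b$ fringe states. For terminal costs $x$, let $d_i=V_x(u_i)-V_x(v_i)$. The assignment *encoded by* $x$ makes a variable true exactly when its $d_i$ is positive. Put $\gamma=8^{-\ell}/(2n)$.

**Lemma 3.** If the assignment encoded by $x$ falsifies $\varphi$, then $V_x(z)=V_x(r)$. If $\varphi$ is satisfiable, then $V_x(z)\ge V_x(r)+\gamma$ for some $x$ with $x(v_1)=\frac12$ and $x(u_1)\in[\frac38,\frac58]$ in every block.

*Proof.* We have $V_x(w_i)=1+\min\{V_x(u_i),V_x(v_i)\}$. The extra cost $|K|/n$ of a clause action replaces the steps that it skips at the $w$ states. Therefore
$$V_x(z)-V_x(r)=\frac1n\min_K\Big(\sum_{i\text{ positive in }K}\max(d_i,0)+\sum_{i\text{ negative in }K}\max(-d_i,0)\Big).\tag{4}$$
Every term is non-negative, and a falsified clause contributes zero. This proves the first claim.

The mean of two numbers exceeds their minimum by half their distance. Hence, for $i\ge2$,
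$$d_i=\tfrac12|d_{i-1}|-3\cdot8^{-i}.$$
With $\theta_i=8^id_i$, this reads $\theta_i=4|\theta_{i-1}|-3$.

Fix a satisfying assignment. In each block, choose $\theta_\ell=\pm1$ and work backwards with $\theta_{i-1}=\pm(3+\theta_i)/4$. Take the positive sign exactly for true variables. These numbers obey the recurrence and satisfy $\frac12\le|\theta_i|\le1$. They are realised by $x(v_1)=\frac12$ and $x(u_1)=\frac12+\theta_1/8$. Each clause has a true literal, which contributes at least $8^{-\ell}/2$ to its sum in (4). ∎

### 5.2 May the Search Stop?

Fix a rational $\eta\in(0,1]$ and an integer $H\ge2\ell+3$. The *stopping view* of $\varphi$ adds two states to the gadget.

- State $y$ has one action of cost 1. It leads to $z$ with probability $\eta/H$ and to the goal otherwise.
- State $s_0$ has three deterministic actions: *quit*, to the goal at cost $H+1$; one to $r$ at cost 1; and one to $y$ at cost $H+1$.

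Set $h(y)=1+\eta$, with $h=0$ elsewhere. Only the constraint at $y$ is violated, and the violation is $\eta$.

**Lemma 4.** If $\varphi$ is unsatisfiable, its stopping view has $L=H+1$. Otherwise $L\le H+1-\gamma$.

*Proof.* Since $V_x(y)=1+\eta V_x(z)/H$, we have $X=\{x\ge0:V_x(z)\ge H\}$. This set contains the constant vector $H$. Also, $V_x(s_0)=1+\min\{H,V_x(r)\}$.

If $\varphi$ is unsatisfiable, Lemma 3 gives $V_x(r)=V_x(z)\ge H$ throughout $X$.

Otherwise take $x$ from Lemma 3. A run from $z$ reaches the fringe within $\ell+1$ actions, each of cost at most 2. So $V_x(z)\le2\ell+3\le H$. Add $H-V_x(z)$ to every terminal cost. Every run in the gadget ends at the fringe, so all its values rise by this amount. The resulting $x'$ has $V_{x'}(z)=H$ and $V_{x'}(r)\le H-\gamma$. ∎

**Theorem 5.** The stopping problem is coNP-complete. For every fixed rational $\eta\in(0,1]$, it remains so on acyclic views with two fringe states in which $h$ violates exactly one constraint, by $\eta$.

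*Proof.* Membership is in Theorem 1. For hardness take $b=1$ and $H=2n+3$. By Lemma 4, quitting is optimal in every completion exactly when $\varphi$ is unsatisfiable. ∎

Consequently, unless NP = coNP, no sound format of short, efficiently checkable certificates covers every view on which a search may stop. This applies to value functions and to any richer replacement for them.

We note two properties of the construction.

*Two outcomes per action suffice.* Pad $n$ to a power of two, and implement the uniform choices at $r$ and $z$ by complete binary trees of unit-cost coin flips. This adds the same constant to both values, which we absorb in $H$. So case 2 of Theorem 2 does not extend to two successors unless P = NP.

*A standard search can produce these views.* Add a new initial state with two actions, and a trap state, both with heuristic value zero. One action leads to $s_0$ at cost $2+\max h$. The other costs 1 and leads uniformly to $I$ and the trap. The second action is initially greedy, so iLAO\* expands exactly $I$ and the trap in its second iteration. Give the trap a single action to the goal, so expensive that the second action is never optimal. The resulting view poses the original stopping question.

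### 5.3 Can an Inactive Action Be Forgotten?

CG-iLAO\* keeps rechecking inactive actions because they may be needed later. An action that is suboptimal in every completion could be discarded permanently. Recognising exactly these actions is the strongest form of action elimination that a view permits, and it needs no separate upper bound. It is hard even for monotonic heuristics.

**Theorem 6.** Given a view, $s\in I$ and $a\in A(s)$, it is NP-complete to decide whether some completion has $Q_{V^*}(s,a)=V^*(s)$. Hardness holds for acyclic views with one fringe state and $h=0$, even if $a$ is strictly suboptimal when the terminal cost is $h$.

*Proof.* For membership, guess a policy $\sigma$ on $I$ with $\sigma(s)=a$. Check by linear programming whether some $V\in\mathcal M$ is positive on $F$ and makes all constraints of $\sigma$ tight. Such a $V$ solves the view's Bellman equations, so Lemma 1 gives the required completion. Conversely, a suitable completion provides $V$ and $\sigma$.

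For hardness, take the gadget with $b=1$. Make $v_1$ an expanded state with one action to the goal at cost $\frac12$, which leaves $u_1$ as the only fringe state. Let $s_0$ have an action $a$ to $r$ at cost $1+\gamma/2$ and an action $a'$ to $z$ at cost 1. Set $h=0$. Then
$$Q_{V_x}(s_0,a)-Q_{V_x}(s_0,a')=\gamma/2-\big(V_x(z)-V_x(r)\big).$$
By Lemma 3, this is always positive if $\varphi$ is unsatisfiable, and is negative for some positive $x$ otherwise.

We may assume that the assignment encoded by $x(u_1)=0$ falsifies $\varphi$, because this can be tested beforehand. Then $a$ is strictly suboptimal at terminal cost $h$. ∎

For deterministic views this problem is polynomial. There $Q_{V_x}(s,a)$ is the minimum of at most $|F|+1$ affine functions of $x$, one per path endpoint. For each function, an LP checks whether it is at most $V(s)$ for some $V\in\mathcal M$ with $V|_F=x>0$.

## 6 Approximating the Provable Bound

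The gap $\gamma$ in Theorem 5 is exponentially small. We now show that approximation is easy with a fixed number of fringe states, and that it fails when their number is unrestricted.

### 6.1 Few Fringe States

The Exponential Time Hypothesis (ETH) states that, for some $\kappa>0$, 3-SAT on $n$ variables has no algorithm running in time $O(2^{\kappa n})$ (Impagliazzo and Paturi, 2001).

**Theorem 7.** Consider a view of encoding length $N$ with at most $k\ge1$ affected fringe states, and let $1/\epsilon$ be a positive integer. A number in $[L/(1+\epsilon),L]$ can be computed in time $(N/\epsilon)^{O(k)}$. Under ETH there is $\alpha>0$ such that, for every fixed $k\ge2$, this cannot be done in time $O((N/\epsilon)^{\alpha k})$, even with at most $k$ fringe states in total.

*Proof.* The LP (2) attains its minimum at a vertex of $\mathcal M$. By Theorem 1 and Lemma 2, some $x^*\in X$ therefore attains $L$, equals $h$ at unaffected states, and has entries at most $2^{\operatorname{poly}(N)}$.

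Let $c$ be the least action cost in the view, so $c\le L$. Round the affected entries of $x^*$ upwards to the grid
$$\{(\epsilon c/2)(1+\epsilon/2)^j:\ j=0,1,\dots\}.$$
Only $\operatorname{poly}(N/\epsilon)$ grid values are needed. The rounded vector $x$ lies in $X$ and satisfies $x\le(1+\epsilon/2)x^*+\epsilon c/2$. By (1), $V_x(s_0)\le(1+\epsilon)L$.

The algorithm tries all grid vectors and computes $V_x$ for each. It takes the least $V_x(s_0)$ among those with $V_x\ge h$, and divides it by $1+\epsilon$.

For the lower bound, take a formula with $n$ variables. Use its stopping view with $b=\lfloor k/2\rfloor\ge k/3$, $\ell=\lceil n/b\rceil$, $\eta=1$ and $H=2\ell+3$. Set $\epsilon=\gamma/(2H+2)$. By Lemma 4, the approximation is at least $H+1-\gamma/2$ for unsatisfiable formulae, and at most $H+1-\gamma$ for satisfiable ones.

Here $N/\epsilon\le8^{n/b}\operatorname{poly}(n)$. The stated running time would therefore solve 3-SAT in time $2^{9\alpha n}\operatorname{poly}(n)$. Taking $\alpha=\kappa/10$ contradicts ETH. ∎

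Under ETH, then, trying all rounded fringe values is optimal up to the constant in the exponent.

### 6.2 Many Fringe States

A dead-end penalty $D$ supplies the upper bound $V^*\le D$. One might hope that such a bound, together with a generous error tolerance, makes the problem easy. It does not.

We use the following form of the PCP theorem (Feige et al., 1996; Arora et al., 1998). Fix $\beta\in(0,1)$, and consider a graph whose vertices are partitioned into $q$ non-empty cliques. It is NP-hard to distinguish graphs with an independent set of size $q$ from graphs whose independent sets all have size at most $\beta q$. We may assume that the graph has an edge.

**Theorem 8.** For every $\delta\in(0,\frac12)$ there is an integer $D$ for which it is NP-hard to distinguish these cases:

1. $L\ge(1-\delta)D$.
2. Some completion has $V^*(s_0)\le\delta D$ and $V^*\le D$ everywhere.

This holds for acyclic views with unit costs, with $h$ non-zero at only one state, and with a completion satisfying $V^*\le D$ in both cases.

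*Proof.* Choose $t$ with $2^{-t}\le\delta/3$. Put $\beta=\delta/(3t)$ and choose an integer $D\ge3(2t+2)/\delta$. Let $D'=D-2t-2$ and $H=(1-2^{-t})D'$.

Take a graph as above, with vertex set $U$. For each sequence $\omega\in U^t$, create one fringe state with the two names $r_\omega=z_\omega$. For each shorter sequence $\omega$, create the following distinct states, with all actions of cost 1:

- State $r_\omega$ has one action, which leads uniformly to $w_{\omega,1},\dots,w_{\omega,q}$.
- State $w_{\omega,i}$ has a deterministic action to $r_{\omega u}$ for each vertex $u$ in clique $i$.
- State $z_\omega$ has an action for each edge $\{u,u'\}$. It leads to $z_{\omega u}$ or $z_{\omega u'}$ with equal probability.

Add a state $y$ with one action to $z_\emptyset$. Let $s_0$ have one action to $y$ and one to $r_\emptyset$. These also cost 1. Set $h(y)=H$, with $h=0$ elsewhere. Discarding unreachable states changes no other value.

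The view has polynomial size because $t$ is constant. Every run reaches the fringe within $2t+2$ steps, so terminal costs at most $D'$ give values at most $D$. The constant terminal cost $D'$ always gives a completion.

*Suppose that all independent sets have size at most $\beta q$.* We claim that, for every $x\ge0$ and every $\omega$,
$$V_x(z_\omega)\le(1-\beta)^{-(t-|\omega|)}\,V_x(r_\omega).\tag{5}$$
This is trivial at the fringe. For the induction step, let $\rho=(1-\beta)^{-(t-|\omega|-1)}$. In each clique $i$, choose a vertex $u_i$ minimising $V_x(r_{\omega u_i})$. Then
$$V_x(r_\omega)=2+\frac1q\sum_iV_x(r_{\omega u_i}).$$
Take a maximal matching among the chosen vertices. The unmatched ones are independent, so at least $(1-\beta)q$ are matched. The value of $z_\omega$ is at most the average Q-value of the matching's edges. Hence
$$V_x(z_\omega)\le1+\frac{\rho}{(1-\beta)q}\sum_iV_x(r_{\omega u_i})\le\frac{\rho}{1-\beta}\,V_x(r_\omega),$$
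which proves (5).

For $x\in X$ we have $V_x(y)\ge H$, and thus $V_x(z_\emptyset)\ge H-1$. By (5),
$$V_x(s_0)\ge(1-\beta)^tH\ge(1-\delta/3)^3D\ge(1-\delta)D.$$

*Suppose instead that $T$ is an independent set of size $q$.* Give the fringe state $\omega$ terminal cost 1 if $\omega\in T^t$, and $D'$ otherwise. Each edge has at most one endpoint in $T$. Thus every policy from $y$ ends in $T^t$ with probability at most $2^{-t}$. It follows that $V_x(y)\ge H$, so these costs give a completion.

The set $T$ meets every clique. Going to $r_\emptyset$ and always choosing a vertex of $T$ therefore costs $2t+2\le\delta D$. ∎

Unless P = NP, every polynomial-time procedure that returns valid lower bounds must return at most $\delta D$ on some view that proves $(1-\delta)D$. Otherwise it would distinguish the two cases. In particular, $L$ has no polynomial-time constant-factor approximation unless P = NP.

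## 7 The Cost in Expansions

A search can avoid a hard stopping test by expanding more states. We show that the number of extra expansions can be superpolynomial.

Let *exact breadth-first search* expand states in breadth-first order and stop once its view proves some policy optimal. It is correct, and Theorem 1 implements its test in exponential time. Call a search *efficient* if it is deterministic and takes time polynomial in the encoding length of its current view to choose the next expansion or to stop.

**Theorem 9.** For each 3-CNF formula $\varphi$ with $n\ge3$ variables there is an SSP $S_\varphi$ with an admissible heuristic such that:

1. If $\varphi$ is unsatisfiable, exact breadth-first search expands at most $n+4$ states of $S_\varphi$.
2. Unless P = NP, no correct efficient search expands at most $\operatorname{poly}(n)$ states of $S_\varphi$ for all unsatisfiable $\varphi$.

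*Proof.* Remove repeated clauses, and take the stopping view with $\ell=1$, $\eta=1$ and $H=2^n$. Its fringe has one state per literal: $u$ for the positive literal and $v$ for the negative one. To obtain $S_\varphi$, attach to each fringe state a private path of $H$ unit-cost steps to the goal, with $h=0$ along it.

Then $V^*(z)=V^*(r)=H+2$. So $h$ is admissible, and quit is the only optimal action at $s_0$.

Breadth-first search first expands $s_0,r,y,z$ and the $n$ states of type $w$. It then holds the stopping view, and the first claim follows from Lemma 4.

Now suppose that a correct efficient search makes at most $p(n)$ expansions whenever $\varphi$ is unsatisfiable, for a polynomial $p$ with integer coefficients. Given any $\varphi$ with $p(n)+3<2^n$, simulate the search on $S_\varphi$ for up to $p(n)$ expansions. This takes polynomial time. If it asks for another expansion, $\varphi$ is satisfiable.

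If it stops, it must return quit, and we claim that $\varphi$ is unsatisfiable. Otherwise fix a satisfying assignment. Shorten the paths of false literals to $p(n)+1$ steps, and lengthen those of true literals to $nH$ steps. This changes nothing that the search has seen.

Every clause action now reaches a state of value $nH$ with probability at least $1/n$. So $V^*(z)\ge H$, and $h$ remains admissible. But moving to $r$ and choosing false literals costs $p(n)+4<H+1$. The search returns a suboptimal policy on this SSP, which contradicts its correctness.

The simulation therefore decides 3-SAT in polynomial time. ∎

## 8 Related Work

We discuss earlier uses of non-monotonic heuristics, then related decision problems, and finally the origins of our techniques.

### 8.1 Non-monotonic Heuristics and Stopping

Mérő (1984) introduced forward and backward pathmax, and Felner et al. (2011) survey and extend these rules. The deterministic case of Theorem 2 is essentially this classical reasoning, and Theorem 4 applies it to the determinisation. Mahanti and Bagchi (1985) study AND/OR search without assuming monotonicity. Completing the unexplored graph adversarially is the method of Dechter and Pearl (1985).

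Helmert et al. (2019, Appendix E) show that a deterministic search can need exponentially many expansions to match the best forward-propagated heuristic. Their obstacle is finding the informative part of the graph. In our instances that part has already been expanded, and the obstacle is computational.

For SSPs, the stopping rules of Bonet and Geffner (2003) and the error bounds of Hansen (2011) use Bellman residuals. Schmalz and Trevizan (2026) show that residuals on the partial SSP suffice under additional conditions. These are sufficient tests. We are not aware of an earlier necessary and sufficient test for general admissible heuristics, or of results on its complexity.

### 8.2 Comparing Actions under Uncertainty

Xu and Mannor (2009) prove that minimax regret is NP-hard for MDPs with uncertain rewards. Le Roux and Pérez (2018) prove coNP-completeness of deciding whether one state is never worse than others over all transition probabilities. Our stopping problem also resembles the polyhedral containment problems of Freund and Orlin (1985).

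These hardness results allow the number of unknowns to grow. In our views, all action costs and probabilities are known. Theorem 5 has two unknown numbers and Theorem 6 has one.

### 8.3 Techniques

The recurrence in Lemma 3 is a tent map. Its use for producing exponentially many linear pieces is familiar from neural networks (Telgarsky, 2016). Simulating subtraction with an MDP's monotone operations also appears in Balaji et al. (2019). Disser and Skutella (2015) hide an NP-hard search along a one-parameter family of network flows. Theorem 8 combines the graph of Feige et al. (1996) with sequential repetition.

## 9 Conclusion

CG-iLAO\* shows that a search may sometimes stop with violated constraints. We characterised exactly when a black-box search may do so: every competing policy must be refuted by a flow from states with sufficiently high heuristic values.

The test is polynomial when violations reach at most one fringe state, and coNP-complete when they reach two. With a fixed number of affected states, the provable bound has an approximation scheme whose exponent is optimal up to a constant factor under ETH. With arbitrarily many, every constant-factor approximation is NP-hard. Thus, unless P = NP, no polynomial-time rule is as complete for SSPs as pathmax is for deterministic search. Exact action elimination is intractable even with the zero heuristic.

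## 10 Future Work

The LP backup of Section 4.2 can prove bounds that Bellman backups miss. Whether its savings repay its cost is an experimental question. A natural test would run it only near large violations, in a search that evaluates an expensive heuristic at selected states.

Theorem 4 shows that knowing how a heuristic was computed can remove the hardness of stopping. It would be useful to find comparable promises for non-monotonic heuristics that take probabilities into account.
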